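# HOW OFTEN MUST THE REGULATOR ACT? NEAR-TIGHT UPDATE BOUNDS FOR SCORE-BASED CONSTRAINED CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how often the dual regulator of a constrained contextual bandit algorithm has to act. We consider stochastic contexts, one constraint, and *score-based* learners. These use the current context only through the current predictions of black-box regression oracles with cumulative squared error $U$. The recent QUID algorithm is such a learner, and it updates its decision rule in every round.

Fix targets $\sqrt{TU}\le R\le V\le T$ for regret and for peak violation, the largest cost accumulated over an interval. Let $N=\max\{1,T^{3/2}U^{1/2}/(RV)\}$. We prove that a score-based learner meeting these targets for all such oracles must change its rule $\Omega(N)$ times. If each inspection of the data must be scheduled at the previous one, it needs $\Omega(\min\{N^2,T/V\})$ inspections. Both bounds hold on a known, noiseless, two-action instance with Slater margin one. For a fixed number of actions, one algorithm matches both bounds up to logarithmic factors, without Slater's condition or knowledge of the context distribution. In this class, regret and peak violation $\widetilde O(\sqrt{TU})$ are therefore attainable, and they take $\widetilde\Theta(\sqrt{T/U})$ updates.

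## 1 INTRODUCTION

Advertising, recommendation and routing systems often divide a constrained decision between two components. A prediction model scores the reward and cost of each action. A regulator sets the rule that turns scores into actions, usually by putting a price on cost. The model is trained continuously, while a new price requires collecting costs and distributing a rule to every server. It is therefore useful to know how rarely the regulator can act.

Reductions from constrained contextual bandits to online regression have this architecture. LagrangeCBwLC (Slivkins et al., 2024) and LOE2D (Guo & Liu, 2024) obtain $\widetilde O(T^{3/4}U^{1/4})$ regret and violation without Slater's condition. QUID (Anonymous, 2027) improves this to $\widetilde O(T^\theta U^{1-\theta})$ regret and $\widetilde O(T^{1-\theta/2}U^{\theta/2})$ violation. With a constant Slater margin, it reaches $\widetilde O(\sqrt{TU})$ for both. Because QUID bounds the maximum of a virtual queue, its violation guarantee holds on every interval of rounds. All three methods update the regulator $T$ times.

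**Table 1:** Updates that score-based learners need for regret $R$ and peak violation $V$. The last two columns are tight up to logarithmic factors in the targets and counts, for a fixed number of actions.

| Origin of the rate | $R$ | $V$ | Switches | Scheduled inspections |
|---|---|---|---|---|
| LagrangeCBwLC, LOE2D | $T^{3/4}U^{1/4}$ | $T^{3/4}U^{1/4}$ | $1$ | $1$ |
| QUID, $\theta=2/3$ | $T^{2/3}U^{1/3}$ | $T^{2/3}U^{1/3}$ | $(T/U)^{1/6}$ | $(T/U)^{1/3}$ |
| QUID, $\theta=1/2$ | $\sqrt{TU}$ | $T^{3/4}U^{1/4}$ | $(T/U)^{1/4}$ | $(T/U)^{1/4}$ |
| QUID with constant margin; this paper with none | $\sqrt{TU}$ | $\sqrt{TU}$ | $(T/U)^{1/2}$ | $(T/U)^{1/2}$ |

Neighboring problems suggest that very few updates should be enough. Stochastic bandits need only $O(\log\log T)$ batches (Perchet et al., 2016; Gao et al., 2019). A similar number of re-solves suffices in stochastic resource allocation (Bumpensanti & Wang, 2020; Li et al., 2024).

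We show that a cumulative error guarantee changes the answer to a polynomial. A low-regret rule must respond to small differences between scores. A small prediction error can then redirect many nearly tied decisions toward the costly action. The resulting drift in cost is much larger than the error, and the regulator must keep correcting it. Our contributions are as follows.

- **Lower Bounds:** We prove the switch and inspection bounds in Table 1, and their extension to all $\sqrt{TU}\le R\le V\le T$. They cover randomized, adaptive score-based learners and use worst-case oracles fixed in advance. We also prove a weaker bound when only final-round criteria count and the inspection times are deterministic.
- **Algorithm Design:** We introduce **R**arely **U**pdated i**N**verse-**G**ap weighting (RUNG). It replaces the per-round queue update with a search for the price that tolerates misleading feedback.
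- **Theoretical Guarantees:** Under QUID's general feasibility assumptions, RUNG matches the switch and inspection bounds simultaneously, up to logarithmic factors. In particular, it achieves $\widetilde O(\sqrt{KTU})$ regret and peak violation with $K$ actions.

## 2 MODEL AND PRELIMINARIES

There are $T$ rounds and $K$ actions, with $2\le K\le T$. The tuples $(x_t,r_t,c_t)$ are i.i.d., with $r_t(a)\in[0,1]$ and $c_t(a)\in[-1,1]$. After $x_t$ arrives, the learner plays $a_t$ and receives $r_t(a_t)$ and $c_t(a_t)$.

Let $f(x,a)$ and $g(x,a)$ be the conditional mean reward and cost. For a randomized policy $\pi$, write $f(\pi)$ and $g(\pi)$ for their averages over contexts and actions.

**Assumption 2.1.** *The problem $\max\{f(\pi):g(\pi)\le0\}$ is feasible and has a solution $\pi^\star$.*

An instance has Slater margin $\epsilon$ if some policy has cost at most $-\epsilon$. We do not assume a positive margin.

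For an interval $J$ of rounds, possibly empty, let $C_J=\sum_{t\in J}c_t(a_t)$. Write $C_n=C_{[1,n]}$ and define

$$\mathrm{Reg}_n=nf(\pi^\star)-\mathbb E\sum_{t\le n}f(x_t,a_t),\qquad \mathrm{Viol}_n=\mathbb E\,C_n,\qquad \mathrm{Peak}_T=\mathbb E\max_J C_J .$$

Thus $\mathrm{Viol}_n\le\mathrm{Peak}_T$. QUID's queue update gives $C_J\le2\max_tQ_t$ for every $J$. Its queue bounds (Anonymous, 2027, Lemmas 4.6 and 4.7) therefore control $\mathrm{Peak}_T$ at the rate stated there for $\mathrm{Viol}_T$.

**Online regression oracles.** Before round $t$, the oracles produce predictors $\widehat f_t$ and $\widehat g_t$ with values in $[0,1]$ and $[-1,1]$. They receive the feedback of every round.

**Assumption 2.2.** *For a known $U\in[1,T]$, with probability at least $1-T^{-2}$, both $\sum_t(\widehat f_t-f)^2(x_t,a_t)$ and $\sum_t(\widehat g_t-g)^2(x_t,a_t)$ are at most $U$.*

We call such oracles *admissible*. QUID's guarantees hold for all admissible oracles.

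**Definition 2.3.** *A* score rule *maps the vectors $\widehat f_t(x_t,\cdot)$ and $\widehat g_t(x_t,\cdot)$ to an action distribution. A* plan *lists one score rule for each remaining round. A* score-based learner *samples each action from its current plan with fresh randomness. Between rounds, its regulator may install a new plan, using private randomness and everything about the completed rounds.*

We count two resources.

- A **switch** is the installation of a plan, including the first. When counting switches, we let the regulator watch every round for free.
- A **scheduled** regulator sees the history only at **inspections**, the first of which is at time zero. At each inspection it may switch, and it chooses the time of the next one.

Budgets on these counts hold on every run. LagrangeCBwLC, LOE2D and QUID are score-based. Our lower bounds do not cover learners that act on raw contexts, evaluate stored predictors on new contexts, or examine the current predictor at other contexts before acting.

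## 3 ALGORITHM DESIGN

Fix $\sqrt{TU}\le R\le V\le T$ and a sufficiently large absolute constant $C_0$. Set

$$N=\max\Big\{1,\frac{T^{3/2}U^{1/2}}{RV}\Big\},\qquad \overline U=4U+20\log T,\qquad W=V\sqrt{K\overline U/U},$$

$$L=\lfloor T/N^2\rfloor,\qquad Z=C_0W\log^2T .$$

Note that $N\le T/V\le\sqrt T$. RUNG has three components.

- **Inverse-Gap Rule.** For a vector $\ell\in\mathbb R^K$, let $\mathrm{IGW}_\gamma(\ell)_a=1/(\nu-\gamma\ell_a)$, where $\nu>\gamma\max_a\ell_a$ normalizes the distribution (Abe & Long, 1999; Foster & Rakhlin, 2020). RUNG applies this rule to $\widehat f_t-\Lambda y\widehat g_t$, where $\Lambda$ is a price cap and $y\in[0,1]$.
- **Virtual Cost.** Let $h_0(y)=(1-Ty)_+$, $h_1(y)=(1-T(1-y))_+$ and $h=h_0-h_1$. The queue accumulates $\widetilde c_t=c_t(a_t)+h(y)$. This is nonnegative at $y=0$ and nonpositive at $y=1$, so a balancing price always exists. The cost removed by $h_1$ is recorded, and the cap doubles when it becomes large.
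- **Price Search.** The regulator keeps an interval $[m-w,m+w]$ for the balancing value of $y$. As the queue moves away from zero, $y$ moves exponentially away from $m$. Such outward moves also count as evidence for shrinking the interval.

**Algorithm 1: RUNG.** Initialize $\Lambda\leftarrow R/V$.

1. **New phase.** Set $\gamma\leftarrow KT/(\Lambda W)$, $m\leftarrow1/2$, $w\leftarrow1/2$ and $X\leftarrow0$.
2. **New stage.** Set the queue $Q$, the level $i$ and the counters $Y_{+1},Y_{-1}$ to zero.
3. **New step.** Let $y$ be the projection of $m+\operatorname{sign}(i)\,w(2^{|i|}-1)$ onto $[0,1]$. Install the rule $\mathrm{IGW}_\gamma(\widehat f_t-\Lambda y\widehat g_t)$. Each round adds $\widetilde c_t$ to $Q$ and $h_1(y)$ to $X$.
4. **Inspection.** If the step has lasted $n$ rounds, inspect after another $\lfloor\max\{W,\min(n,L)/20\}\rfloor$ rounds. Inspect earlier if $X$ reaches $6Z$ first, a time that is known in advance. Then apply the first case that holds.
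   - If $X\ge6Z$, double $\Lambda$ and go to 1.
   - If $|Q-40Wi|<40W$, go to 4.
   - Otherwise the step is *complete*, with direction $\sigma=\operatorname{sign}(Q-40Wi)$. Go to 5.
5. **Search update.** If $\sigma i\ge0$, call the step *outward* and add $w2^{|i|}+1/N$ to $Y_\sigma$. In either case, set $i\leftarrow i+\sigma$. If $Y_\sigma>1$, set $m\leftarrow m+\sigma w/4$, then $w\leftarrow3w/4$, and go to 2. Otherwise go to 3.

If the regulator would exceed either budget in Theorem 4.2, it keeps its current rule to the end. The analysis shows that this happens with probability at most $3T^{-2}$.

## 4 THEORETICAL ANALYSIS

### 4.1 MAIN GUARANTEES

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For all $\sqrt{TU}\le R\le V\le T$, there is a noiseless two-action instance with Slater margin one such that the following holds. Suppose a score-based learner, which may know the instance, satisfies one of these conditions for all admissible oracles:*

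*(i) $\mathrm{Reg}_T\le R$ and $\mathrm{Peak}_T\le V$;*

*(ii) $\mathrm{Reg}_n\le R$ and $\mathbb E(C_n)_+\le V$ for every $n\le T$.*

*If it makes at most $S$ switches, then $S\ge cN$. If it is scheduled and makes at most $B$ inspections, then $B\ge c\min\{N^2,T/V\}$.*

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, for all $\sqrt{TU}\le R\le V\le T$, RUNG satisfies*

$$\max_{n\le T}\mathrm{Reg}_n=O(\sqrt K\,R\log^{5/2}T),\qquad \mathrm{Peak}_T=O(\sqrt K\,V\log^{7/2}T).$$

*It is scheduled and score-based. It makes $O(N\log^2T)$ switches and $O(\min\{N^2,T/V\}\log^3T)$ inspections.*

Anonymous (2027, Remark 4.2) leave open whether their rates have a matching lower bound under cumulative error guarantees. Taking $R=V=\sqrt{TU}$ in Theorem 4.2 shows that they do not when updates are free. For score-based learners with polylogarithmically many switches, however, Theorem 4.1 gives

$$\max\{\mathrm{Reg}_T,\mathrm{Peak}_T\}=\widetilde\Omega(T^{3/4}U^{1/4})$$

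in the worst case, even with a constant Slater margin.

Theorem 4.1 requires control of the cost throughout the run. For the signed final-round criteria alone, we prove the following weaker bound in Appendix C. We do not claim that it is tight.

**Theorem 4.3.** *Let $\mathcal R\ge\sqrt{TU}$. Suppose a score-based learner inspects at $B$ deterministic times, which may depend on the instance. If $\max\{\mathrm{Reg}_T,\mathrm{Viol}_T\}\le\mathcal R$ for all two-action instances with Slater margin one and all admissible oracles, then*

$$\mathcal R\ge\frac{U}{160B^2}\Big(\frac TU\Big)^{1/(2-(2/3)^B)} .$$

We first construct the hard instance and relate the reward of a rule to its sensitivity to prediction error. Spreading the error over the horizon gives the switch bound. Concentrating it between two inspections gives the inspection bound. We then analyze RUNG.

### 4.2 THE HARD INSTANCE

Both $N$ and $\min\{N^2,T/V\}$ are at most $T/V$, and both counts are at least one. We may therefore assume $R\le T/160$, $N>1$ and $S,B\le T/64$.

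The context $u$ is uniform on $[-1,1]$ and the actions are $a\in\{-1,+1\}$. Set

$$f(u,a)=\tfrac12+a(\lambda+su),\qquad g(u,a)=a,\qquad \lambda=\frac R{4V},\qquad s=\frac{40R}T .$$

Both $\lambda$ and $s$ are at most $1/4$. Rewards and costs equal their means, and action $-1$ gives Slater margin one. The policy $a=\operatorname{sign}(u)$ has cost zero and is optimal. Hence

$$\mathrm{Reg}_n=s\,\mathbb E\sum_{t\le n}(|u_t|-a_tu_t)-\lambda\,\mathbb EC_n, \tag{1}$$

where every summand is nonnegative.

For $|\beta|\le1$, the map $v\mapsto v-\beta(1-v^2)/2$ is an increasing bijection of $[-1,1]$. Let $\Phi_\beta$ be its inverse. An oracle with *tilt* $\beta$ predicts costs exactly and predicts the reward $f(v,a)$, where $v=\Phi_\beta(u)$.

The scores depend only on $v$, so a score rule is described by its mean action $\psi(v)\in[-1,1]$. Define

$$\bar\psi=\frac12\int_{-1}^1\psi(v)\,dv,\qquad \kappa(\psi)=\frac12\int_{-1}^1v\,\psi(v)\,dv\le\frac12 .$$

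**Lemma 4.4.** *Under tilt $\beta$, we have $|v-u|\le|\beta|/2$, and the squared prediction error is at most $s^2\beta^2/4$. Every rule $\psi$ has mean cost*

$$\bar\psi+\beta\,\kappa(\psi). \tag{2}$$

*Proof.* The first two claims follow from $v-u=\beta(1-v^2)/2$. Since $du/dv=1+\beta v$, the density of $v$ is $(1+\beta v)/2$. This gives (2). ∎

With exact predictions, $\kappa(\psi)=\mathbb E[au]$. By (1), low regret and violation force it to be close to $1/2$ on average. By (2), the same quantity is the sensitivity of the cost to the tilt. A prediction error of order $s\beta$ thus moves the cost by order $\beta$, whatever the shape of the rule.

Divide the first $M\ell$ rounds into $M$ blocks of length $\ell=\lfloor T/M\rfloor\ge T/(2M)$, where $2\le M\le T$. Let $b$ be a uniformly random block, independent of the run.

**Lemma 4.5.** *Under (i) or (ii), all admissible oracles give*

$$\mathbb E(C_J)_+\le6V\ \text{ for every interval }J,\qquad \mathbb E|C_b|\le17V,\qquad \mathbb E\,\frac1\ell\sum_{t\in b}(|u_t|-a_tu_t)\le\frac1{16}.$$

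*Proof.* By (1), $\mathrm{Reg}_n\le R$ implies $\mathbb EC_n\ge-4V$.

The first claim is immediate under (i). Under (ii), the negative part of every prefix sum has mean at most $5V$. The claim follows by writing $C_J$ as a difference of two prefix sums.

The leftover rounds have mean cost at most $6V$, so the blocks have total mean cost at least $-10V$. Therefore

$$\mathbb E|C_b|=2\,\mathbb E(C_b)_+-\mathbb EC_b\le12V+10V/M\le17V.$$

Finally, $\mathbb EC_T\le V$ and (1) give $s\,\mathbb E\sum_t(|u_t|-a_tu_t)\le5R/4$. Divide by $sM\ell\ge20R$. ∎

For the plan in force at the first round of block $b$, let $\kappa_b$ be the average of $\kappa(\psi_t)$ over the block. Let $m_b=\sum_{t\in b}\bar\psi_t$.

### 4.3 LOWER BOUND ON SWITCHES

Take $M=64S$ and $\beta=\sqrt{TU}/(40R)\le1/40$. Draw independent uniform signs $\xi_1,\dots,\xi_M$ and use tilt $\xi_b\beta$ in block $b$. Use exact predictions in the leftover rounds. The total squared error is at most $Ts^2\beta^2/4\le U$. Every sign sequence is thus admissible, and Lemma 4.5 also holds on average over the signs.

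Let $\bar a_t$ be the action that the block's initial plan would take, using the same scores and random seed as the learner. Then $\bar a_t=a_t$ throughout the block unless a switch occurs inside it. This has probability at most $S/M=1/64$.

The initial plan is independent of $\xi_b$. After averaging over this sign, $v_t$ is uniform. Lemmas 4.4 and 4.5 give

$$\mathbb E\kappa_b=\mathbb E\,\frac1\ell\sum_{t\in b}\bar a_tv_t\ \ge\ \frac12-\frac1{16}-\frac2{64}-\frac\beta2\ \ge\ \frac38 .$$

Since $\kappa_b\le1/2$, we have $\mathbb P(\kappa_b\ge1/4)\ge1/2$.

Condition on $b$, the history before the block, its initial plan and $\xi_b$. The actions $\bar a_t$ are then independent. By (2), their sum has mean $m_b+\xi_b\beta\ell\kappa_b$ and variance at most $\ell$.

If $\kappa_b\ge1/4$, at least one of the two signs makes this mean at least $\beta\ell/4$ in absolute value. With probability at least $1/4-1/64\ge1/5$, the mean is this large and no switch occurs inside the block. The sum of the $\bar a_t$ differs from its conditional mean by at most $\sqrt\ell$ in expectation. Hence

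$$17V\ge\mathbb E|C_b|\ge\beta\ell/20-\sqrt\ell .$$

As $\sqrt\ell\le V$, this gives $\beta\ell\le360V$. Substituting $\beta$ and $\ell\ge T/(128S)$ yields $S=\Omega(N)$.

### 4.4 LOWER BOUND ON INSPECTIONS

Take $M=2B$. Let $A_b$ be the event that no inspection occurs between two rounds of block $b$. Because the regulator is scheduled, $A_b$ is determined before the block begins.

First use exact predictions. Then $\mathbb P(A_b)\ge1/2$, and Lemma 4.5 gives $\mathbb E[\mathbf 1_{A_b}(1/2-\kappa_b)]\le1/16$. Therefore $\mathbb E[\mathbf 1_{A_b}\kappa_b]\ge3/16$.

Now use tilt $\beta=\min\{1,\sqrt{U/\ell}/s\}$ in block $b$ and exact predictions elsewhere. This is admissible for each $b$. Write $\mathbb E'$ for the resulting expectation, averaged over $b$. The two runs have the same law before the block, so (2) and Lemma 4.5 give

$$6V\ge\mathbb E'[\mathbf 1_{A_b}C_b]=\mathbb E[\mathbf 1_{A_b}C_b]+\beta\ell\,\mathbb E[\mathbf 1_{A_b}\kappa_b]\ge-17V+\frac{3\beta\ell}{16}.$$

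Thus $\beta\ell\le123V$. If $\beta=1$, then $\ell\le123V$. Otherwise $\sqrt{U\ell}\le123sV$, which gives $\ell\le4920^2\,T/N^2$. Since $\ell\ge T/(4B)$, we obtain $B=\Omega(\min\{N^2,T/V\})$. This proves Theorem 4.1. ∎

### 4.5 REGRET, VIOLATION AND UPDATES OF RUNG

Let $p_t$ be the policy played in round $t$, and let $\mu_t=\Lambda y_t$ be its price. Define

$$z_t=\mathbb E_{x,\,a\sim p_t}\big[(\widehat f_t-f)^2+(\widehat g_t-g)^2\big],\qquad d_t=\gamma\sqrt{(1+\mu_t^2)z_t},$$

using the parameters of the current phase. Let $G(\mu)$ be the mean cost of the policy $\mathrm{IGW}_\gamma(f-\mu g)$, which uses exact scores. The lemmas below are proved in Appendix B.

**Lemma 4.6.** *The function $G$ is nonincreasing and $\gamma$-Lipschitz. For every round and every $\mu'\ge0$,*

$$|g(p_t)-G(\mu_t)|\le d_t, \tag{3}$$

$$(\mu_t-\mu')\big(g(p_t)-G(\mu')\big)\le\frac{d_t^2}{4\gamma}, \tag{4}$$

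$$f(\pi^\star)-f(p_t)\le-\mu_tg(p_t)+\frac K\gamma+\frac{d_t^2}{4\gamma}. \tag{5}$$

Inequality (3) limits how often the oracles can mislead the search. Inequality (4) limits how far they can lead it.

**Lemma 4.7.** *There is an event $\mathcal E$ of probability at least $1-3T^{-2}$ on which, for every interval $J$,*

$$\Big|\sum_{t\in J}\big(c_t(a_t)-g(p_t)\big)\Big|\le W,\qquad \sum_{t\le T}d_t^2\le\frac{2N^2W^2}T,\qquad \sum_{t\le T}\frac{d_t^2}{4\gamma\Lambda}\le\frac W2 . \tag{6}$$

The next three lemmas hold on $\mathcal E$.

**Lemma 4.8.** *Throughout a step at level $i$, $|Q-40Wi|\le50W$. Every initial segment of a step has $|\sum\widetilde c_t|\le60W$. A complete step with direction $\sigma$ has $\sigma\sum\widetilde c_t\ge30W$.*

Fix a phase and set $\Gamma(y)=G(\Lambda y)+h(y)$. Since $W\ge\sqrt{KT}\ge K$, we have $\gamma\Lambda\le T$. Thus $\Gamma$ is nonincreasing and $2T$-Lipschitz. Also $\Gamma(0)\ge0\ge\Gamma(1)$, so we may fix a root $y^\star$. Call a complete step *misleading* if its value $y$ and direction $\sigma$ satisfy $\sigma(y-y^\star)\ge-T^{-2}$.

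**Lemma 4.9.** *The sum of $|y-y^\star|+1/N$ over the misleading steps of a phase is less than $1/2$.*

**Lemma 4.10.** *A phase has $O(\log T)$ stages. In each stage, $|Q|=O(W\log T)$, and the sum of $|y-y^\star|+1/N$ over all steps is at most $18$.*

*Proof of Theorem 4.2.* We work on $\mathcal E$. Its complement contributes at most $3/T$ to each expectation.

**Regret.** Write $\widetilde g_t=g(p_t)+h(y_t)$. Over an initial segment of a stage, (6) and Lemmas 4.8 and 4.10 give

$$-\sum y_t\widetilde g_t=-y^\star\sum\widetilde g_t-\sum(y_t-y^\star)\widetilde g_t\le(|Q|+W)+18\cdot61W=O(W\log T).$$

Moreover, $-y_tg(p_t)=-y_t\widetilde g_t+y_th(y_t)$ and $y\,h(y)\le1/T-h_1(y)/2$. Sum (5) over an initial segment of a phase, using $K/\gamma=\Lambda W/T$ and (6). For $C_0$ large enough,

$$\sum\big(f(\pi^\star)-f(p_t)\big)\le\Lambda\,(Z-X/2). \tag{7}$$

A finished phase has $X\ge6Z$, so it contributes at most $-2\Lambda Z$. Any initial segment of the next phase contributes at most $2\Lambda Z$. The total at any time is therefore at most $(R/V)Z=O(\sqrt K\,R\log^{5/2}T)$.

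The left side of (7) is at least $-T$, so a finished phase has $2\Lambda Z\le T$. Hence there are $O(\log T)$ phases and $O(\log^2T)$ stages.

**Violation.** We have $c_t(a_t)\le\widetilde c_t+h_1(y_t)$. The part of an interval inside one stage has virtual cost at most $2\max|Q|=O(W\log T)$. Each phase accumulates at most $6Z+1$ in $h_1$. Thus $C_J=O(W\log^3T)$ for every $J$, and $W=O(V\sqrt{K\log T})$.

**Updates.** A stage has at most $18N$ steps, so there are $O(N\log^2T)$ switches.

While a step is younger than $L$ rounds, each full gap between inspections multiplies its age by at least $41/40$. Afterwards, each full gap has length $\Omega(\max\{V,T/N^2\})$. Only the last gap of a step can be cut short. The number of inspections is therefore

$$O\big(N\log^3T+\min\{N^2,T/V\}\big).$$

The inequality $N\le\min\{N^2,T/V\}$ completes the proof. ∎

## 5 CONCLUSION

For score-based learners with one constraint and a fixed number of actions, we determined up to logarithmic factors how many switches and scheduled inspections are needed for regret $R$ and peak violation $V$, when $\sqrt{TU}\le R\le V\le T$. QUID's general feasibility rates can be improved to $\widetilde O(\sqrt{TU})$ while its $T$ updates are reduced to $\widetilde O(\sqrt{T/U})$. Within this class, the number of updates cannot be reduced further by a polynomial factor. The case $R>V$ and the exact final-round rates are not settled here.

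## A RELATED WORK

### A.1 LIMITED ADAPTIVITY AND FEEDBACK CONTROL

Lower bounds for batched bandits (Perchet et al., 2016; Gao et al., 2019) and for limited action switches (Simchi-Levi & Xu, 2019) come from uncertainty about the instance. Our instance is known. With exact predictions, the single rule $\operatorname{sign}(v)$ has zero regret and $O(\sqrt T)$ peak violation on it, so prediction error alone creates the need for updates.

The closest mechanism that we know of is in Jiang et al. (2020). They show that static allocation policies are fragile when the assumed distribution is wrong in Wasserstein distance. We quantify how much feedback removes a fragility of this kind.

Our two counts correspond to event-triggered and self-triggered control (Åström & Bernhardsson, 2002; Heemels et al., 2012). The price search draws on binary search with lies (Rivest et al., 1980) and on search with a budget on the magnitude of corruption (Paes Leme et al., 2022). It must also keep the accumulated cost balanced.

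### A.2 CONSTRAINED CONTEXTUAL BANDITS

Guo et al. (2025) and Ben Yahmed (2026) obtain square-root rates without Slater's condition, using oracles that supply confidence bounds. Sarkar & Sinha (2026) obtain such rates from cumulative error guarantees, against a benchmark that is feasible at every context. Our benchmark need only be feasible on average.

The idea that incurred violation can pay for an exponentially growing price appears in Sarkar & Sinha (2026) and in Sinha & Vaze (2024). Our cap doubling is a discrete form of it. Pandit et al. (2026) choose an inverse-gap price by bisection in every round. Their method for average constraints uses the context distribution and a known Slater margin.

## B ANALYSIS OF RUNG

### B.1 PROOF OF LEMMA 4.6

Fix a context and write $\mu=\mu_t$. Let

$$p=\mathrm{IGW}_\gamma(\widehat f_t-\mu\widehat g_t),\qquad q=\mathrm{IGW}_\gamma(f-\mu'g),\qquad e=(\widehat f_t-f)-\mu(\widehat g_t-g).$$

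Up to a term independent of $a$, the difference $1/q_a-1/p_a$ equals $\gamma e_a-\gamma(\mu-\mu')g_a$. Multiplying by $p_a-q_a$ and summing gives

$$\sum_a\frac{(p_a-q_a)^2}{p_aq_a}+\gamma(\mu-\mu')\langle p-q,g\rangle=\gamma\langle p-q,e\rangle .$$

Let $\chi^2=\mathbb E_x\sum_a(p_a-q_a)^2/p_a$. We have $q_a\le1$ and $\gamma^2\,\mathbb E_x\sum_ap_ae_a^2\le d_t^2$. Averaging over contexts and applying Cauchy–Schwarz yields

$$\chi^2+\gamma(\mu-\mu')\big(g(p_t)-G(\mu')\big)\le\chi d_t,\qquad |g(p_t)-G(\mu')|\le\chi. \tag{8}$$

Taking $\mu'=\mu$ proves (3). The bound $\chi d_t-\chi^2\le d_t^2/4$ proves (4). With exact predictions, (8) becomes

$$\chi^2\le-\gamma(\mu-\mu')\big(G(\mu)-G(\mu')\big)\le\gamma|\mu-\mu'|\,\chi,$$

which proves monotonicity and the Lipschitz bound.

Inequality (5) is the standard inverse-gap bound (Foster & Rakhlin, 2020). For completeness, every action distribution $\pi$ satisfies

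$$\gamma\langle\pi-p,\widehat f_t-\mu\widehat g_t\rangle=K-\sum_a\frac{\pi_a}{p_a},\qquad -\gamma\langle\pi-p,e\rangle\le\sum_a\frac{(\pi_a-p_a)^2}{p_a}+\frac{\gamma^2}4\sum_ap_ae_a^2 .$$

Add these relations and use $\sum_a(\pi_a-p_a)^2/p_a\le\sum_a\pi_a/p_a$. Then take $\pi=\pi^\star$, average over contexts and use $g(\pi^\star)\le0$. ∎

### B.2 PROOF OF LEMMA 4.7

Since $W^2\ge20T\log T$, the Azuma–Hoeffding inequality and a union bound over intervals give the first claim with probability at least $1-T^{-2}$.

We bound $\sum_tz_t$ as in Anonymous (2027, Lemma C.2). Let $\zeta_t\in[0,5]$ be the sum of the two realized squared errors in round $t$. Its conditional mean is $z_t$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp(\sum z_t/10-\sum\zeta_t/5)$ is a supermartingale. Markov's inequality and Assumption 2.2 give $\sum_tz_t\le\overline U$ with probability at least $1-2T^{-2}$.

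In every phase $\Lambda\ge R/V$, and $R\le V$. Thus $1+\mu_t^2\le2(\Lambda V/R)^2$, and

$$\sum_td_t^2\le2\Big(\frac{KTV}{WR}\Big)^2\overline U=\frac{2KT^2U}{R^2}\le\min\Big\{\frac{2N^2W^2}T,\ 2KT\Big\}.$$

The remaining claims follow because $\gamma\Lambda=KT/W$. ∎

### B.3 PROOF OF LEMMA 4.8

Let $J$ be an interval of length at most $L$ inside a step with value $y$. By (3), (6) and Cauchy–Schwarz,

$$\Big|\sum_{t\in J}\widetilde c_t-|J|\,\Gamma(y)\Big|\le W+\sqrt2\,W\le3W. \tag{9}$$

We prove by induction on the gaps between inspections that, throughout a gap, $Q$ stays within $10W$ of its value at the start of the gap.

Suppose this holds for all earlier gaps. The current step began either at a reset or just after $Q$ crossed $40Wi$, so it began with $|Q-40Wi|\le10W$. At each of its inspections so far, $|Q-40Wi|<40W$. Hence $|Q-40Wi|\le50W$ throughout the step so far.

Let the step have age $n$, and put $n'=\min(n,L)$.

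- If $n'/20\le W$, the next gap has at most $W$ rounds. Since $|\widetilde c_t|\le2$, the queue moves by at most $2W$.
- Otherwise, apply (9) to the last $n'$ rounds to get $n'|\Gamma(y)|\le103W$. The next gap has at most $n'/20$ rounds. By (9), the queue moves by at most $103W/20+3W\le10W$ over any initial segment of it.

This completes the induction. A step starts within $10W$ of $40Wi$, stays within $50W$ of it, and is complete only at distance at least $40W$. The three claims follow. ∎

### B.4 PROOF OF LEMMA 4.9

Let a misleading step occupy the interval $J$. Lemma 4.8 and (6) give

$$\sigma\sum_{t\in J}\widetilde g_t\ge29W. \tag{10}$$

Monotonicity and the Lipschitz bound give $\sigma\Gamma(y)\le2/T$. By (3) and (10), $\sum_{t\in J}d_t\ge29W-2\ge27W$. Since $\sum_td_t\le\sqrt2\,NW$ by (6), there are at most $N/19$ misleading steps.

Because $\Gamma(y^\star)=0$, we can write

$$\widetilde g_t=\big(g(p_t)-G(\Lambda y^\star)\big)+\big(h(y)-h(y^\star)\big).$$

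The function $h$ is nonincreasing, so (4) gives $(y-y^\star)\widetilde g_t\le d_t^2/(4\gamma\Lambda)$. By (6) and (10), the misleading steps with $\sigma(y-y^\star)>0$ satisfy $\sum|y-y^\star|\le1/58$.

Every other misleading step has $|y-y^\star|\le T^{-2}\le1/N$. The required sum is therefore at most $1/58+2/19<1/2$. ∎

### B.5 PROOF OF LEMMA 4.10

Give a step at level $i$ the weight $\omega=w2^{|i|}+1/N$.

**Levels.** A step cannot complete upward at $y=1$ or downward at $y=0$. The projection is therefore inactive on outward steps, and these satisfy $w2^{|i|}\le1+w\le3/2$. Every visited level consequently satisfies $w2^{|i|}\le3$.

**The interval contains $y^\star$.** This holds in the first stage. Suppose it holds in the current stage and $y^\star\le m-w/2$. Every outward step with direction $+1$ then has

$$y-y^\star\ge w(2^{i}-1/2)\ge w2^{i}/2 .$$

Such a step is misleading and has $\omega\le2(|y-y^\star|+1/N)$. Lemma 4.9 gives $Y_{+1}<1$. So if $Y_{+1}>1$, the new interval $[m-w/2,m+w]$ contains $y^\star$. The other direction is symmetric.

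**Number of stages.** Suppose $w\le T^{-2}$. Every outward step has $\sigma(y-y^\star)\ge w(2^{|i|}-2)\ge-T^{-2}$ and is misleading. Since $2w\le1/N$, its weight is at most $|y-y^\star|+2/N$. By Lemma 4.9, neither counter exceeds one, so the interval stops shrinking.

Hence $w\ge3/(4T^2)$ always, and a phase has $O(\log T)$ stages. It also follows that $|i|\le\log_2(4T^2)$. Lemma 4.8 then gives $|Q|=O(W\log T)$.

**Total weight.** An outward step has weight at most $5/2$, and the stage ends once a counter exceeds one. The outward steps of a stage thus have total weight at most $9/2$.

Match each complete inward step from level $i$ with the latest outward step into level $i$. This matching is injective, and the inward step has at most twice the weight of its match. The stage has at most one incomplete step, of weight at most $4$. The total weight is at most $3\cdot9/2+4\le18$.

Finally, $y^\star\in[m-w,m+w]$ gives $|y-y^\star|+1/N\le\omega$ for every step. ∎

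## C PROOF OF THEOREM 4.3

Set $F=160B^2\mathcal R$, $\ell_1=T$ and $\ell_{j+1}=\ell_j^{3/2}\sqrt U/F$. Since $\mathcal R\ge\sqrt{TU}$, we have $\ell_{j+1}\le\ell_j/(160B^2)$. We show that $\ell_{B+1}\le5\mathcal R$. Suppose otherwise.

**Instance.** The context is $(j,u)$, where the type $j$ is uniform on $\{1,\dots,B\}$ and $u$ is independent and uniform on $[-1,1]$. Set

$$f((j,u),a)=\tfrac12+a(\tfrac14+s_ju),\qquad g((j,u),a)=a,\qquad s_j=\frac{10B\mathcal R}{\ell_j}\le\frac14 .$$

Identity (1) holds with $\lambda=1/4$ and with each summand weighted by the scale of its type. For all admissible oracles it gives

$$-4\mathcal R\le\mathbb EC_T\le\mathcal R,\qquad \mathbb E\sum_ts_{j_t}(|u_t|-a_tu_t)\le\frac{5\mathcal R}4 . \tag{11}$$

**An uninspected interval.** The $B$ intervals $J_j=\{t:\ell_{j+1}\le T-t<\ell_j\}$ are disjoint and satisfy $\ell_j/2\le|J_j|\le\ell_j$. There are $B-1$ inspections after time zero. We can therefore fix $j$ such that no inspection falls between two rounds of $J_j$.

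Let $\psi_t$ describe the rule of round $t\in J_j$ on scores of type $j$. With exact predictions, (11) gives

$$\frac1B\sum_{t\in J_j}\mathbb E\,\kappa(\psi_t)\ge\frac{|J_j|}{2B}-\frac{5\mathcal R}{4s_j}\ge\frac{\ell_j}{8B}.$$

**Perturbation.** During $J_j$, apply the tilt $\beta=\sqrt{U\ell_j}/(5B\mathcal R)\le1$ to contexts of type $j$. Use exact predictions otherwise. The total squared error is at most $\ell_js_j^2\beta^2/4=U$.

The expected cost before $J_j$ and the law of the plan used in $J_j$ are unchanged. By (2), the expected cost within $J_j$ increases by at least $\beta\ell_j/(8B)=4\ell_{j+1}$. There are $\lceil\ell_{j+1}\rceil\le1.2\,\ell_{j+1}$ later rounds, and their expected cost can fall by at most $2.4\,\ell_{j+1}$. Thus $\mathbb EC_T$ increases by more than $\ell_{j+1}>5\mathcal R$, contradicting (11).

**Solving the recursion.** With $\alpha=(3/2)^B$, we have $\ell_{B+1}=(F^2/U)(TU/F^2)^\alpha$. The inequality $\ell_{B+1}\le5\mathcal R\le F$ gives

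$$\frac FU\ge\Big(\frac TU\Big)^{\alpha/(2\alpha-1)}=\Big(\frac TU\Big)^{1/(2-(2/3)^B)},$$

which is the claimed bound. ∎
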